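\documentclass[12pt,oneside]{article}
\usepackage[a4paper,left=3cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,bbm,bm,enumitem,hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Eh}{\widehat{\mathcal{E}}_{\phi,S}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{remark}[theo]{Remark}

\title{Exact rates for classification problems with Barron regular boundaries under margin conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\emergencystretch 3em
\maketitle

\begin{abstract}
We determine, up to constant factors, how well ReLU neural networks of fixed depth approximate and learn a classifier on $[0,1]^d$ with a Barron-regular decision boundary, under a margin condition with exponent $\gamma>0$. Put $p=2(d-1)/(d+1)$. The optimal error with $W$ non-zero weights has order $(W\log W)^{-\gamma/p}$. Minimizing the empirical hinge risk on $n$ samples gives an error of order $n^{-\gamma/(\gamma+p)}$, with no logarithmic factor, and no estimator does better. This closes the gap between the upper bound $n^{-\gamma/(\gamma+2)}\log n$ and the lower bound of Garc\'ia and Petersen. The depth is bounded by an absolute constant, and six hidden layers suffice for $d\geq 50$. The upper bounds depend polynomially on $d$ and do not require the distribution to be tube compatible.
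\end{abstract}

\section{Introduction}

A binary classifier on $[0,1]^d$, $d\geq2$, is the indicator function $\one_\Omega$ of a set $\Omega$. We want to recover it from a sample
\[
S=\{(\bm x_i,y_i)\}_{i=1}^n,\qquad y_i=\one_\Omega(\bm x_i),
\]
where the $\bm x_i$ are drawn independently from an unknown Borel probability measure $\mu$. The difficulty of this task depends on the regularity of the decision boundary $\partial\Omega$ and on the amount of mass near it. Throughout, $\partial\Omega$ is the boundary relative to $[0,1]^d$. The mass near it is controlled by the margin condition.
\begin{enumerate}[label=(M)]
\item\label{M} For all $\epsilon>0$,
\[
\mu(B^*_\epsilon)\leq C_2\epsilon^\gamma,\qquad B^*_\epsilon:=\{\bm x\in[0,1]^d:\dist(\bm x,\partial\Omega)\leq\epsilon\}.
\]
Here $\dist$ is the Euclidean distance and $\gamma>0$ is the margin exponent.
\end{enumerate}

Garc\'ia and Petersen \cite{GP1} studied \ref{M} for boundaries that are locally graphs of Barron functions. They also assumed that $\mu$ is tube compatible in the sense of \cite{CPV}. This means that, for some $\alpha\in(0,1]$ and $C_3>0$,
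\begin{equation}\label{tube}
\mu\big(\{\bm x:|x_i-f(\bm x^{(i)})|\leq\epsilon\}\big)\leq C_3\epsilon^\alpha
\end{equation}
for all $i$, all $\epsilon\in(0,1]$ and all measurable $f:[0,1]^{d-1}\to[0,1]$, where $\bm x^{(i)}$ is $\bm x$ without its $i$-th entry. For ReLU neural networks (NNs) with three hidden layers and $O(N)$ weights, they obtained the approximation rate $N^{-\gamma/2}$ and the learning rate $n^{-\gamma/(\gamma+2)}(1+\log n)$. We improve both results, without assuming \eqref{tube}.

\begin{enumerate}[label=(\roman*)]
\item Theorems \ref{thm:approx} and \ref{thm:learn}, case (a). For boundaries in the Barron class, NNs of bounded depth achieve the rates
\[
(N\log N)^{-\gamma\left(\frac12+\frac1{d-1}\right)}\qquad\text{and}\qquad n^{-\frac{\gamma}{\gamma+2(d-1)/(d+1)}}.
\]
For example, if $d=3$ and $\gamma=1$, the learning rate improves from $n^{-1/3}\log n$ to $n^{-1/2}$. With a penalty on the number of weights, the estimator does not need to know $\gamma$.

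\item Theorems \ref{thm:approx} and \ref{thm:learn}, case (b). The theorems of \cite{GP1} also cover the larger Barron approximation set. On that set, and with the same three hidden layers, we remove \eqref{tube} and obtain the learning rate $(\log n/n)^{\gamma/(\gamma+2)}$.

\item Theorem \ref{thm:lower}. Both rates in (i) are optimal up to constant factors for all $d\geq2$ and $\gamma>0$. On the larger set in (ii), the exponents of \cite{GP1} cannot be improved when $d\geq3$.
\end{enumerate}

We write $k:=d-1$. From now on, $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide only absolute constants in our statements and proofs. Logarithms are natural.

\subsection{Background}

Conditions like \ref{M} were used for support vector machines in \cite[Chapter 8]{SC}, and for NNs and H\"older boundaries in \cite{KOK}. Classifiers with Barron-regular boundaries were studied in \cite{CPV,PV}. After \cite{GP1}, Garc\'ia and Petersen \cite{GP2} proved the minimax lower bound $n^{-\gamma/(\gamma+p)}$, where $p=2(d-1)/(d+1)$, for $\gamma\geq1$. The exponents of their two bounds agree only in the limit $d\to\infty$. Our results show that the lower bound is the true rate in every dimension.

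Two earlier works point to this exponent. Petersen and Voigtlaender \cite{PV}, building on \cite{DT}, showed that the covering entropy of the Barron class has order $\epsilon^{-p}$ up to a logarithm, and deduced nearly optimal rates for the uniform distribution. Their NN estimator, however, rests on the approximation rate $N^{-1/2}$. Ma and Yang \cite{MY} approximated Barron functions of $k$ variables with uniform error of order
\begin{equation}\label{MYrate}
W^{-\frac12-\frac1k}(\log W)^{\frac32+\frac2k},
\end{equation}
using $W$ bounded weights and a depth of order $(\log W)^2$. Either result can be combined with \ref{M} to reach the exponent $\gamma/(\gamma+p)$ with a logarithmic loss, using an abstract net in the first case and networks of growing depth in the second.

To remove that loss for NNs, it is not enough to delete the logarithm in \eqref{MYrate}. A class of networks with $W$ weights has entropy of order $W\log W$ at the relevant scales, so the approximation rate has to \emph{gain} a logarithm. Our main technical result, Theorem~\ref{thm:barron}, gives the rate $(W\log W)^{-1/2-1/k}$ at bounded depth, with weights of polynomial size. For H\"older classes, a logarithmic gain was obtained by bit extraction in \cite{SYZ}, and Nagler \cite{Nagler} recently derived regression rates without logarithms from sharp approximation and entropy bounds. Our construction works instead with the Fourier coefficients. It combines Spencer's discrepancy theorem \cite{Spencer} with a sparse version of Lupanov's method \cite{Lupanov} for multiplying by a matrix with few wires.

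\subsection{Neural networks}\label{sec:NN}

Let $\varrho(t):=\max\{0,t\}$ act componentwise. A NN with $L$ hidden layers is a function
\[
\Phi=T_L\circ\varrho\circ T_{L-1}\circ\dots\circ\varrho\circ T_0
\]
with affine maps $T_\ell$. Its weights are the non-zero entries of the matrices and bias vectors of these maps. We denote by $\NN(d,L,W,B)$ the set of NNs $\mathbb R^d\to\mathbb R$ with $L$ hidden layers and at most $W$ weights, all of absolute value at most $B$. Those that map $[0,1]^d$ into $[0,1]$ form the set $\NN_*(d,L,W,B)$. Neurons without incoming weights or bias can be deleted, so at most $W$ hidden neurons are needed.

A real number $t$ can be stored in two neurons, since $t=\varrho(t)-\varrho(-t)$. Hence two NNs with $L$ and $L'$ hidden layers can be composed into one with $L+L'+1$ hidden layers and at most twice their total number of weights. In the same way, a scalar NN can be made deeper by at most doubling its number of weights and adding four weights per new layer. NNs of equal depth can be run in parallel. We use these operations without further comment.

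\subsubsection{Loss function and the hinge loss}

For $t\in[0,1]$ and $y\in\{0,1\}$, the hinge loss is
\[
\phi(t,y):=\max\{0,1-(2y-1)(2t-1)\}=2|t-y|.
\]
The $\phi$-risk and the empirical $\phi$-risk of a measurable $f:[0,1]^d\to[0,1]$ are
\[
\E_\phi(f):=\int\phi(f,\one_\Omega)\,d\mu,\qquad \Eh(f):=\frac1n\sum_{i=1}^n\phi(f(\bm x_i),y_i).
\]
The $0$--$1$ risk of a real-valued $f$ is $\E(f):=\mu(\{\one_{f\geq1/2}\neq\one_\Omega\})$. If $f$ takes values in $[0,1]$, then
\begin{equation}\label{risks}
\E(f)\leq\E_\phi(f)\leq2\mu(\{f\neq\one_\Omega\}).
\end{equation}

\subsubsection{Covering entropy}

We need the following standard estimate; compare \cite[Lemma 5]{SH}.

\begin{lem}\label{lem:cover}
Let $\max\{d,W\}\leq n$ and $B\geq1$. Then $\NN_*(d,L,W,B)$ contains a $(1/n)$-net for the supremum norm on $[0,1]^d$ whose cardinality has logarithm $O(LW\log(nB))$.
\end{lem}

Indeed, all these networks fit into one architecture of width $n$, which has at most $(L+1)n(n+1)$ parameters. Changing each parameter by at most $\eta$ within $[-B,B]$ changes the output by at most $(L+1)((n+1)B)^{L+1}\eta$. It therefore suffices to choose $W$ positions and to discretize their values. Halving the radius allows the centres to be taken in the class.

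\subsection{Fourier-analytic Barron space}

We use the definitions of \cite{CPV,GP1}, which go back to \cite{Barron}. A function $b:[0,1]^k\to\mathbb R$ belongs to the Barron class $\mathcal B_C$ if
\[
b(\bm z)=c+\int_{\mathbb R^k}\big(e^{i\inner{\bm z,\bm\xi}}-1\big)F(\bm\xi)\,d\bm\xi,\qquad
\int_{\mathbb R^k}|F(\bm\xi)|\sup_{\bm z\in[0,1]^k}|\inner{\bm\xi,\bm z}|\,d\bm\xi\leq C,
\]
for some $c\in[-C,C]$ and some measurable $F:\mathbb R^k\to\mathbb C$. The supremum lies between $\norm{\bm\xi}_1/2$ and $\norm{\bm\xi}_1$.

A function belongs to the Barron approximation set $\mathcal{BA}_C$ if, for every $N\in\mathbb N$, it is uniformly within $C\sqrt{k/N}$ of a NN with one hidden layer of $N$ neurons and weights bounded by $7\sqrt C$.\footnote{The weight bound in \cite{GP1} lies between $5\sqrt C$ and $7\sqrt C$. Our results hold for every bound in this range.} By \cite{CPV}, $\mathcal B_C\subset\mathcal{BA}_{\kappa_0C}$ for an absolute constant $\kappa_0$.

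\subsubsection{Barron regular boundaries}

Let $\mathscr C$ be a set of continuous functions on $[0,1]^k$. As in \cite{PV,GP1}, a compact set $\Omega\subset[0,1]^d$ belongs to $\mathcal R_{\mathscr C}(d,M)$ if it is covered by closed, non-degenerate, axis-aligned rectangles $Q_1,\dots,Q_M\subset[0,1]^d$ with disjoint interiors, such that
\begin{equation}\label{cover}
\one_\Omega=\one_{s_j\geq0}\quad\text{Lebesgue-a.e.\ on }Q_j,\qquad s_j(\bm x):=\pm\big(x_{i_j}-b_j(\bm x^{(i_j)})\big).
\end{equation}
The sign and the index $i_j$ may depend on $j$. Each $b_j$ takes values in $[0,1]$ and belongs to $\mathscr C$ up to a permutation of its variables.

\section{Main results}

We treat the two classes of boundaries together, with the following parameters.

\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} Let $d\geq2$, $M\in\mathbb N$, $C_1,C_2\geq1$, $\gamma>0$ and $\Omega\in\mathcal R_{\mathscr C}(d,M)$, in one of two cases.
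\begin{enumerate}[label=(\alph*)]
\item $\mathscr C=\mathcal B_{C_1}$ and $p:=2(d-1)/(d+1)$. We put $L:=6$ if $d\geq50$. Otherwise $L$ is an absolute constant, fixed in the proof of Theorem \ref{thm:barron}.
\item $\mathscr C=\mathcal{BA}_{C_1}$, $p:=2$ and $L:=3$.
\end{enumerate}
\end{enumerate}

Our first result gives a network that is exactly correct away from the decision boundary. The network does not depend on $\mu$ or $\gamma$.

\begin{theo}\label{thm:approx}
There is an absolute integer constant $\kappa\geq11$ with the following property. Assume \ref{P1}, let $N\in\mathbb N_{\geq3}$, and put
\[
\delta_N:=\begin{cases}\kappa C_1Md^3\,(N\log N)^{-\frac12-\frac1{d-1}}&\text{in case (a)},\\ 11C_1Md\,N^{-1/2}&\text{in case (b)}.\end{cases}
\]
Then some $\Phi\in\NN_*\big(d,L,\kappa M^2d^2N,(C_1MdN)^\kappa\big)$ equals $\one_\Omega$ on $[0,1]^d\setminus B^*_{\delta_N}$. In particular, every $\mu$ satisfying \ref{M} obeys
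\[
\mu(\{\Phi\neq\one_\Omega\})\leq C_2\delta_N^\gamma.
\]
\end{theo}

The construction in \cite{GP1} makes errors near the faces of the rectangles $Q_j$, and \eqref{tube} is used to control them. We avoid these errors by taking the union of several slightly shifted local classifiers. The faster rate in case (a) comes from the next theorem.

\begin{theo}\label{thm:barron}
Let $C\geq1$, $b\in\mathcal B_C$ and $N\in\mathbb N_{\geq3}$. There is a NN $\Psi$ with $O(k^2N)$ weights, bounded by $(CkN)^{O(1)}$, such that
\[
\sup_{\bm z\in[0,1]^k}|b(\bm z)-\Psi(\bm z)|\lesssim Ck^{5/2}(N\log N)^{-\frac12-\frac1k}.
\]
Its number of hidden layers is four if $k\geq49$, and an absolute constant otherwise.
\end{theo}

For the proof, we put $m=N\log N$ and expand $b$ in a Fourier series. The high frequencies are handled by random sampling. The other coefficients are rounded to an integer matrix that, for fixed $k$, can be described by a number of bits of order $m$. Each row of this matrix is then assembled from a small dictionary of precomputed patterns. The choice of a pattern costs one weight and conveys about $\log m$ bits, which produces the logarithmic gain.

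We turn to learning, for which we need some further parameters.

\begin{enumerate}[label=(P\arabic*),start=2]
\item\label{P2} Let $n\geq3$. Put $n_*:=n$ in case (a) and $n_*:=n/\log n$ in case (b). Define
\[
X_n:=\big(C_2(\kappa C_1Md^3)^\gamma n_*\big)^{\frac p{\gamma+p}},\qquad
N_n:=\begin{cases}\lceil3X_n/\log(eX_n)\rceil&\text{in case (a)},\\ \lceil3X_n\rceil&\text{in case (b)},\end{cases}
\]
as well as $W_n:=\min\{n,\kappa M^2d^2N_n\}$ and $\mathcal F_W:=\NN_*(d,L,W,n^{2\kappa})$.
\end{enumerate}

\begin{theo}\label{thm:learn}
There is an absolute constant $\kappa'>0$ with the following property. Assume \ref{P1}, \ref{P2} and \ref{M}. Let $\mathcal W\subset\{1,\dots,n\}$ contain $W_n$, and let $(\widehat W,\widehat f)$ minimize
\[
\Eh(f)+\kappa'\,\frac{W\log n}n\qquad\text{over }W\in\mathcal W\text{ and }f\in\mathcal F_W.
\]
Then, for every $t>0$, with probability at least $1-2e^{-t}$,
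\begin{equation}\label{learnbound}
\E(\widehat f)\leq\E_\phi(\widehat f)\lesssim(1+\gamma)C_1^2C_2M^4d^8\;n_*^{-\frac\gamma{\gamma+p}}+\frac tn.
\end{equation}
\end{theo}

The choice $\mathcal W=\{W_n\}$ gives plain empirical risk minimization with the hinge loss. For $\mathcal W=\{1,\dots,n\}$, the estimator does not depend on $\gamma$, $C_1$, $C_2$ or $M$. Minimizers exist because each $\mathcal F_W$ is compact in $C([0,1]^d)$. The proof is a standard model selection argument based on Lemma \ref{lem:cover} and Theorem \ref{thm:approx}.

Our last theorem provides the lower bounds. Let $\mathcal P$ be the set of pairs $(\Omega,\mu)$ that satisfy \ref{P1} and \ref{M} with given parameters.

\begin{theo}\label{thm:lower}
Let $C_2\geq4^\gamma$, and assume $d\geq3$ in case (b). There is $c=c(d,\gamma)>0$ such that, for all integers $L'\geq1$, $W\geq2$ and $n\geq1$,
\begin{align}
\sup_{(\Omega,\mu)\in\mathcal P}\ \inf_{\Phi\in\NN(d,L',W,\infty)}\E(\Phi)&\geq c\,(L'W\log W)^{-\gamma/p},\label{low1}\\
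\inf_{A}\ \sup_{(\Omega,\mu)\in\mathcal P}\mathbb E_S\big[\E(A(S))\big]&\geq c\,n^{-\frac\gamma{\gamma+p}},\label{low2}
\end{align}
where $A$ runs over all measurable estimators. Both bounds persist if $\mu$ must also satisfy \eqref{tube} with $\alpha=\min\{1,\gamma\}$ and $C_3=18$.
\end{theo}

In case (a) with $\gamma\geq1$, the rate in \eqref{low2} is due to \cite{GP2}. We use the same classical device of perturbing a boundary by disjoint bumps, with a measure that works for every $\gamma>0$ and also yields \eqref{low1}.

\begin{remark}
Consider case (a) with fixed parameters and $C_2\geq4^\gamma$. Integrating the tail bound \eqref{learnbound} for a measurable choice of $\widehat f$, and using \eqref{low2}, we obtain
\[
\inf_A\sup_{(\Omega,\mu)\in\mathcal P}\mathbb E_S\big[\E(A(S))\big]\asymp\sup_{(\Omega,\mu)\in\mathcal P}\mathbb E_S\big[\E(\widehat f)\big]\asymp n^{-\frac{\gamma(d+1)}{\gamma(d+1)+2(d-1)}},
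\]
with constants independent of $n$. Likewise, Theorem \ref{thm:approx} and \eqref{low1} show that the worst-case approximation error at any fixed depth of at least $L$ hidden layers has exact order $(W\log W)^{-\gamma/p}$.
\end{remark}

The improvement over \cite{GP1} in the exponent shrinks like $1/d$ as $d$ grows, which by Theorem \ref{thm:lower} is unavoidable. We have not optimized the powers of $d$ and $M$, or the depth for $d<50$. We leave open whether three hidden layers suffice in case (a), and whether the logarithmic gap in case (b) can be closed.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:barron}}

In this subsection we put
\[
m:=N\log N\geq3,\qquad R:=m^{1/k},\qquad \epsilon:=m^{-1/2}R^{-1}\geq m^{-3/2},\qquad T:=8k.
\]
For $\bm\nu\in\mathbb Z^k$, let $[\bm\nu]:=\max\{1,\norm{\bm\nu}_\infty\}$ and $\theta_{\bm\nu}(\bm z):=2\pi\inner{\bm\nu,\bm z}/T$. Then $|\theta_{\bm\nu}(\bm z)|\leq[\bm\nu]\norm{\bm z}_\infty$. We fix a smooth function $\chi$ that is supported in $(-1,2)$ and equals $1$ on $[0,1]$.

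We need four lemmas. The first passes to a Fourier series. Such reductions appear in \cite{SX,PV}; the long period $T$ keeps the constant polynomial in $k$.

\begin{lem}\label{lem:period}
Every $b\in\mathcal B_C$ equals $C'(f_1+f_2)$ on $[0,1]^k$, where $0<C'\lesssim kC$ and both $f_1$ and $f_2$ have the form
\begin{equation}\label{series}
f=\sum_{\bm\nu\in\mathbb Z^k}c_{\bm\nu}\cos(\theta_{\bm\nu}+\omega),\qquad c_{\bm\nu}\in\mathbb R,\quad\sum_{\bm\nu}[\bm\nu]|c_{\bm\nu}|\leq1,\quad\omega\in\{0,\pi/2\}.
\end{equation}
\end{lem}

\begin{proof}
The norm $\norm{\sum g_{\bm\nu}e^{i\theta_{\bm\nu}}}_*:=\sum|g_{\bm\nu}|(1+\norm{\bm\nu}_1/T)$ is submultiplicative. For $|r|\leq1$, the function $(e^{irt}-1)\chi(t)$ and its first three derivatives are $O(|r|)$. Let $u_r$ be its $T$-periodization. Integration by parts shows that the $\ell$-th Fourier coefficient of $u_r$ is $O(|r|T^{-1}(1+|\ell|/T)^{-3})$. Hence $\norm{u_r}_*\lesssim|r|$.

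Let $\bm\xi\in\mathbb R^k$. If $\norm{\bm\xi}_1\leq1$, put $\bm\nu:=\bm0$. Otherwise, obtain $\bm\nu$ by rounding the entries of $T\bm\xi/(2\pi)$ towards zero. In both cases, $\bm r:=\bm\xi-2\pi\bm\nu/T$ satisfies $\norm{\bm r}_1\leq1$, and
\[
E_{\bm\xi}(\bm z):=e^{i\theta_{\bm\nu}(\bm z)}\prod_{j=1}^k\big(1+u_{r_j}(z_j)\big)
\]
equals $e^{i\inner{\bm z,\bm\xi}}$ on $[0,1]^k$. The norm $\norm{E_{\bm\xi}-1}_*$ is at most $e^{O(\norm{\bm\xi}_1)}-1$ in the first case, and at most $1+(1+\norm{\bm\xi}_1)e^{O(1)}$ in the second. It is therefore always $O(\norm{\bm\xi}_1)$.

By Fubini's theorem, $g:=c+\int(E_{\bm\xi}-1)F(\bm\xi)\,d\bm\xi$ is a periodic extension of $b$ with $\norm g_*\lesssim C$. Its coefficients thus satisfy $\sum[\bm\nu]|g_{\bm\nu}|\leq T\norm g_*\lesssim kC$. Since $b$ is real, on $[0,1]^k$ we have
\[
b=\sum_{\bm\nu}(\operatorname{Re}g_{\bm\nu})\cos\theta_{\bm\nu}+\sum_{\bm\nu}(\operatorname{Im}g_{\bm\nu})\cos(\theta_{\bm\nu}+\pi/2).\qedhere
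\]
\end{proof}

Next, let $Z(t):=\dist(t,2\mathbb Z)$. For $A\in\mathbb N$, the function $Z(A\,\cdot)$ on $[-1,1]$ is a NN with one hidden layer and $O(A)$ weights, and $Z(AZ(t))=Z(At)$. By composition, for every $\ell\in\mathbb N$,
\begin{equation}\label{fold}
Z\text{ on }[-A^\ell,A^\ell]\text{ is a NN with $2\ell-1$ hidden layers and $O(\ell A)$ weights},
\end{equation}
and these weights have size $O(A)$. The following lemma uses this together with a base-$A$ version of the squaring network of \cite{Yarotsky}.

\begin{lem}\label{lem:elem}
Let $U:=R^{1.4}+\pi$. The functions $t^2$ on $[-4,4]$ and $\cos t$ on $[-U,U]$ can be approximated uniformly within $\epsilon$ by NNs with $L_1$ hidden layers and $O(m^{0.29})$ weights of size $m^{O(1)}$. Here $L_1=1$ if $k\geq49$, and $L_1$ is an absolute constant otherwise.
\end{lem}

\begin{proof}
If $k\geq49$, use piecewise linear interpolation with mesh $\sqrt\epsilon$. The number of knots is $O(U\epsilon^{-1/2})=O(m^{1/4+1.9/k})=O(m^{0.29})$.

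Otherwise, let $A:=\lceil\kappa_1m^{0.09}\rceil$ with a large absolute constant $\kappa_1$. Since $A^{-18}\leq\kappa_1^{-18}\epsilon$, it suffices to achieve the error $O(A^{-18})$ with $O(A^3)$ weights. Let $I$ be the piecewise linear interpolant of $t^2$ at the multiples of $1/A$. Then
\[
t^2=I(t)-A^{-2}Z(At)+A^{-2}Z(At)^2\qquad\text{on }[-1,1].
\]
Apply this identity nine times, each time to the remaining square. It follows that $\psi(t):=t^2-A^{-18}Z(A^9t)^2$ is, on $[-1,1]$, a NN of bounded depth with $O(A)$ weights. The function $16\psi(t/4)$ is the required approximation of the square. Also, $\psi$ maps $[-1,1]$ into itself, so $\psi\circ\psi\circ\psi$ is within $7A^{-18}$ of $t^8$ there.

For the cosine, we have $\cos t=\cos(\pi Z(t/\pi))$ and $U\leq A^{18}$. By \eqref{fold}, it remains to approximate $g(t):=\chi(t)\cos(\pi t)$ on $[0,1]$. There, Taylor's formula gives
\[
g(t)=\frac1{8!}\int_{-1}^1g^{(9)}(u)\,\varrho(t-u)^8\,du.
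\]
Divide $[-1,1]$ into $A^2$ equal cells. On each cell, replace $u\mapsto\varrho(t-u)^8$ by its Lagrange interpolant at nine equally spaced nodes. This is exact except on the cell containing $t$, where both functions are $O(A^{-16})$. Hence $g(t)$ is within $O(A^{-18})$ of a sum $\sum_jw_j\varrho(t-u_j)^8$ with $9A^2$ terms, where $u_j\in[-1,1]$ and $\sum_j|w_j|\lesssim1$. Finally, replace each $\varrho(t-u_j)^8$ by $2^8(\psi\circ\psi\circ\psi)(\varrho(t-u_j)/2)$.
\end{proof}

Spencer's theorem \cite{Spencer} states that, for $r\geq h$ and $\bm A\in[-1,1]^{r\times h}$, some $\bm\sigma\in\{\pm1\}^h$ satisfies $\norm{\bm{A\sigma}}_\infty\lesssim\sqrt{h\log(2r/h)}$. Adding zero rows gives the bound $O(\sqrt{h\log(e+r/h)})$ for all $r$ and $h$, and this expression increases with $h$. We combine it with the bit-by-bit rounding of \cite{LSV}.

\begin{lem}\label{lem:round}
Let $\bm A\in[-1,1]^{r\times h}$, $\Sigma>0$ and $s:=\min\{h,\Sigma\}$. For every $\bm v\in\mathbb R^h$ with $\norm{\bm v}_1\leq\Sigma$, there is $\bm a\in\mathbb Z^h$ with
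\[
\norm{\bm a}_1\leq\norm{\bm v}_1\qquad\text{and}\qquad\norm{\bm A(\bm v-\bm a)}_\infty\lesssim\sqrt{s\log(e+r/s)}.
\]
\end{lem}

\begin{proof}
After changing the signs of some columns, we may assume $\bm v\geq0$. First round $\bm v$ down to multiples of $2^{-t_0}$, where $t_0\in\mathbb N$ satisfies $h2^{-t_0}\leq\sqrt s$. This causes an error of at most $\sqrt s$.

Suppose that the current vector lies in $2^{-t}\mathbb N_0^h$ with $t\geq1$. At most $\min\{h,2^t\Sigma\}\leq2^ts$ of its entries are odd multiples of $2^{-t}$. Apply Spencer's theorem to the corresponding columns. Replacing $\bm\sigma$ by $-\bm\sigma$ if necessary, we have $\sum_i\sigma_i\leq0$. Adding $2^{-t}\bm\sigma$ to these entries gives a vector in $2^{-(t-1)}\mathbb N_0^h$ and does not increase the $\ell^1$-norm. The image under $\bm A$ changes by $O(2^{-t/2}\sqrt{s\log(e+r/s)})$. Summing over $t=t_0,\dots,1$ proves the claim.
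\end{proof}

The last lemma adapts Lupanov's idea of precomputing all short patterns \cite{Lupanov} to integer matrices with an $\ell^1$-bound. Define
\[
H(h,\Sigma):=\min\{h,\Sigma\}\,\log\frac{e\max\{h,\Sigma\}}{\min\{h,\Sigma\}}.
\]

\begin{lem}\label{lem:dict}
Let $P'\in\mathbb N$ and $\lambda>0$. There is a set $\mathcal V\subset\mathbb Z^{P'}$ of at most $5P'e^\lambda$ vectors, each with at most $1+\lambda$ non-zero entries of size at most $e^\lambda$, with the following property. Let $\bm a\in\mathbb Z^{P\times P'}$ satisfy $\sum_{i,j}|a_{ij}|\leq\Sigma$, where $\Sigma>0$. Then the rows of $\bm a$ are linear combinations of elements of $\mathcal V$, with coefficients bounded by $\Sigma$, and these combinations have $O(P+H(PP',\Sigma)/\lambda)$ terms in total.
\end{lem}

\begin{proof}
A letter is a pair $(g,v)\in\mathbb N\times(\mathbb Z\setminus\{0\})$, and its cost is $\log(8g^2v^2)$. A word is a finite sequence of letters, and its cost is the sum of their costs. Given an offset $o\in\{0,\dots,P'-1\}$, the word $((g_i,v_i))_i$ describes the vector whose non-zero entries are the $v_i$, placed at the positions $o+g_1+\dots+g_i$. Let $\mathcal V$ consist of the unit vectors and of all vectors in $\mathbb Z^{P'}$ described by a word of cost at most $\lambda$.

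The sum of $e^{-\text{cost}}$ over all letters is $\frac14(\pi^2/6)^2<\frac34$. The corresponding sum over all words is therefore less than $4$, so at most $4e^\lambda$ words have cost at most $\lambda$. This bounds $|\mathcal V|$. The bounds on the entries hold because the letter $(g,v)$ costs more than $1+\log|v|$.

Now describe each row of $\bm a$ by a word with offset $0$. Put $h:=PP'$ and $s:=\min\{h,\Sigma\}$, and let $u\leq s$ be the total number of letters. We may assume $u\geq1$. Over all letters, $\sum g\leq h$ and $\sum|v|\leq\Sigma$. By concavity of the logarithm, the total cost is at most
\[
u\log\frac{8h^2\Sigma^2}{u^4}\leq s\log\frac{8h^2\Sigma^2}{s^4}+4u\log\frac su\lesssim H(h,\Sigma).
\]
Process each word in rounds. In one round, remove the longest prefix of cost at most $\lambda$, which may be empty, and then one more letter if any is left. The prefix corresponds to an element of $\mathcal V$, and the extra letter to a multiple of a unit vector. So a round produces at most two terms. Every round except the last one in each row removes a cost greater than $\lambda$. This gives the claimed number of terms.
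\end{proof}

We now prove the theorem. Since $m/\log m\leq N$, Lemma \ref{lem:period} reduces it to the following claim.

\medskip
\noindent\emph{Every $f$ as in \eqref{series} is within $O(k^{3/2}\epsilon)$, on $[0,1]^k$, of a NN with $2L_1+2$ hidden layers and $O(k^2m/\log m)$ weights of size $m^{O(1)}$.}
\medskip

\noindent Accordingly, we take $L:=2L_1+4$ in case (a) of \ref{P1}.

\medskip
\noindent\textbf{Step 1: splitting the frequencies.} If $R<2^{10}$, put $\Gamma:=\emptyset$. Otherwise, let $D:=\lfloor R^{0.7}\rfloor$, let $J$ be the largest integer with $2^{J+1}\leq R^{0.7}$, and put
\[
\Gamma_j:=\mathbb Z^k\cap[-2^jD,2^jD)^k\quad(0\leq j\leq J),\qquad\Gamma_{-1}:=\emptyset,\qquad\Gamma:=\Gamma_J.
\]
Here $R^{1.4}/8\leq2^JD\leq R^{1.4}$. In both cases,
\[
[\bm\nu]\geq K:=2^{-14}R^{1.4}\qquad\text{for all }\bm\nu\notin\Gamma.
\]
The terms of $f$ with $\bm\nu\notin\Gamma$ and $[\bm\nu]>1/\epsilon$ contribute at most $\epsilon$, and we discard them. Let $f_{\rm hi}$ be the sum of the other terms with $\bm\nu\notin\Gamma$, and let $f_{\rm lo}$ be the sum over $\Gamma$.

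\medskip
\noindent\textbf{Step 2: the high frequencies.} We use Maurey's sampling argument, as in \cite{Barron}. The expansion $Z(t)=\frac12-\frac4{\pi^2}\sum_{\ell\geq1\text{ odd}}\ell^{-2}\cos(\pi\ell t)$ shows that, for $u$ uniform on $[0,2]$,
\[
\cos(\pi t)=-\frac{\pi^2}2\,\mathbb E\big[\cos(\pi u)Z(t+u)\big].
\]
Independently of $u$, choose at most one frequency of $f_{\rm hi}$, taking $\bm\nu$ with probability $K|c_{\bm\nu}|$. These probabilities sum to at most $1$. Put
\[
Y(\bm z):=-\frac{\pi^2}{2K}\operatorname{sgn}(c_{\bm\nu})\cos(\pi u)\,Z\Big(\frac{\theta_{\bm\nu}(\bm z)+\omega}\pi+u\Big),
\]
and $Y:=0$ if no frequency is chosen. Then $\mathbb EY=f_{\rm hi}$ and $|Y|\lesssim R^{-1.4}$, and $Y$ is $O(1/\epsilon)$-Lipschitz for the $\ell^\infty$-norm.

On the cube, the argument of $Z$ is bounded by $3[\bm\nu]$. By \eqref{fold} with $\ell=2$, the function $Y$ is a NN with three hidden layers and $O(k[\bm\nu]^{1/2})$ weights of size $m^{O(1)}$. Its expected number of weights is
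\[
\lesssim kK\sum_{\bm\nu\notin\Gamma}|c_{\bm\nu}|[\bm\nu]^{1/2}\leq kK^{1/2}\leq kR^{0.7}.
\]
Let $\overline Y$ be the average of $\lceil mR^{-3/4}\rceil$ independent copies of $Y$. Note that $mR^{-3/4}\geq1$ and
\begin{equation}\label{absorb}
R^{1/20}=e^{(\log m)/(20k)}\geq\frac{\log m}{20k}.
\end{equation}
By Markov's inequality, with probability at least $3/4$ the network $\overline Y$ has $O(kmR^{-1/20})=O(k^2m/\log m)$ weights.

Take a grid in $[0,1]^k$ with mesh at most $\epsilon^2$ and at most $m^{4k}$ points. Hoeffding's inequality on this grid, the Lipschitz bound and \eqref{absorb} show that, with probability at least $3/4$,
\[
\sup_{[0,1]^k}|\overline Y-f_{\rm hi}|\lesssim R^{-1.4}\sqrt{\frac{k\log m}{mR^{-3/4}}}+\epsilon=\epsilon\sqrt{kR^{-1/20}\log m}+\epsilon\lesssim k\epsilon.
\]
Some realization has both properties. Since $3\leq2L_1+2$, this settles $f_{\rm hi}$. From now on we may assume $R\geq2^{10}$.

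\medskip
\noindent\textbf{Step 3: rounding the low frequencies.} For $0\leq j\leq J$, let $\bm v^j\in\mathbb R^{\Gamma_j}$ have the entries $mRc_{\bm\nu}$ on $\Gamma_j\setminus\Gamma_{j-1}$, and zeros elsewhere. Put $t_j:=2^{j+1}D/R$. Then
\[
h_j:=|\Gamma_j|=mt_j^k,\qquad\norm{\bm v^j}_1\leq\Sigma_j:=\begin{cases}mR&\text{if }j=0,\\4m/t_j&\text{if }j\geq1,\end{cases}
\]
because $[\bm\nu]\geq2^{j-1}D$ outside $\Gamma_{j-1}$ when $j\geq1$. We estimate $H_j:=H(h_j,\Sigma_j)$ as follows.
\begin{itemize}
\item Since $2^k\leq m^{0.1}$, we have $h_0\leq m^{0.8}$, and so $H_0\leq m^{0.8}\log(em^2)\lesssim m$.
\item If $j\geq1$ and $t_j\leq1$, then $H_j=mt_j^k\log(4et_j^{-k-1})\lesssim mt_j^{k/2}\leq mt_j^{1/2}$.
\item If $j\geq1$ and $t_j>1$, then $H_j\leq(4m/t_j)\log(4et_j^{k+1})\lesssim kmt_j^{-1/2}$.
\end{itemize}
The $t_j$ form a geometric sequence with ratio $2$. Therefore
\begin{equation}\label{sumH}
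\sum_{j=0}^JH_j\lesssim km\qquad\text{and}\qquad\sum_{j=0}^J\sqrt{H_j}\lesssim\sqrt{km}.
\end{equation}

Let $g$ be a real linear combination of the functions $\cos(\theta_{\bm\nu}+\omega)$, $\bm\nu\in\Gamma_j$. Bernstein's inequality for trigonometric polynomials gives $\norm{\partial_ig}_\infty\leq(2^jD/k)\norm g_\infty$ on $\mathbb R^k$. Hence $\norm g_\infty$ is at most twice the maximum of $|g|$ on the grid of mesh $1/(2^jD)$ in $[0,T)^k$. This grid has $r_j=(4k)^kh_j$ points.

Apply Lemma \ref{lem:round} to $\bm v^j$ and the matrix of the values of these cosines on the grid, and call the resulting vector $\bm a^j$. With $s_j:=\min\{h_j,\Sigma_j\}$, we have $s_j\log(e+r_j/s_j)\lesssim k^2H_j$. Extend the $\bm a^j$ by zero and put $\bm a:=\sum_j\bm a^j\in\mathbb Z^\Gamma$. Then $\norm{\bm a}_1\leq mR$, and by \eqref{sumH},
\begin{equation}\label{rounded}
\widetilde f:=\frac1{mR}\sum_{\bm\nu\in\Gamma}a_{\bm\nu}\cos(\theta_{\bm\nu}+\omega)\quad\text{satisfies}\quad\norm{f_{\rm lo}-\widetilde f}_\infty\lesssim\frac k{mR}\sum_j\sqrt{H_j}\lesssim k^{3/2}\epsilon.
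\end{equation}

\medskip
\noindent\textbf{Step 4: the network for $\widetilde f$.} Every $\bm\nu\in\Gamma_j$ can be written uniquely as $\bm\alpha+\bm\beta$, with $\bm\alpha\in\Gamma_j\cap D\mathbb Z^k$ and $\bm\beta\in\{0,\dots,D-1\}^k$. Thus $\bm a^j$ is a matrix with $P_j=2^{(j+1)k}$ rows indexed by $\bm\alpha$, and $P'=D^k$ columns indexed by $\bm\beta$. We have $P_jP'=h_j$, $\sum_jP_j\leq2m^{0.7}$ and $P'\leq m^{0.7}$.

Apply Lemma \ref{lem:dict} with $\lambda:=(\log m)/200$ to each $\bm a^j$. The dictionary $\mathcal V$ is the same for all $j$, and $|\mathcal V|\leq5m^{0.705}$. By \eqref{sumH}, the rows of $\bm a$ are combinations of elements of $\mathcal V$ whose total number of terms is
\begin{equation}\label{terms}
\lesssim\sum_j(P_j+H_j/\lambda)\lesssim km/\log m.
\end{equation}
Let $w_{\bm\alpha}:=\sum_{\bm\beta}|a_{\bm\alpha+\bm\beta}|$, and omit the zero rows. The addition formula gives
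\begin{equation}\label{bilinear}
\widetilde f=\sum_{\bm\alpha}\frac{w_{\bm\alpha}}{mR}\Big(\cos(\theta_{\bm\alpha}+\omega)\,G_{\bm\alpha}-\sin(\theta_{\bm\alpha}+\omega)\,G'_{\bm\alpha}\Big),
\end{equation}
where $G_{\bm\alpha}:=w_{\bm\alpha}^{-1}\sum_{\bm\beta}a_{\bm\alpha+\bm\beta}\cos\theta_{\bm\beta}$, and $G'_{\bm\alpha}$ is the same sum with sines. We evaluate \eqref{bilinear} in four stages.
\begin{itemize}
\item \textbf{The first $L_1$ layers} contain the networks of Lemma \ref{lem:elem} for the sines and cosines of all $\theta_{\bm\alpha}+\omega$ and $\theta_{\bm\beta}$. These are $O(m^{0.7})$ networks with $O(km^{0.29})$ weights each. Denote the approximations of $\cos\theta_{\bm\beta}$ and $\sin\theta_{\bm\beta}$ by $\zeta_{\bm\beta}$ and $\zeta'_{\bm\beta}$.

\item \textbf{The next layer} stores $\sum_{\bm\beta}v_{\bm\beta}\zeta_{\bm\beta}$ and $\sum_{\bm\beta}v_{\bm\beta}\zeta'_{\bm\beta}$ for every $\bm v\in\mathcal V$. Each such sum reads the last hidden layer of at most $1+\lambda$ of the previous networks. This layer also stores the approximate sines and cosines of the $\theta_{\bm\alpha}+\omega$. It has $O(m^{0.995}\log m)$ weights.

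\item \textbf{The next layer} combines the dictionary sums into $w_{\bm\alpha}^{-1}\sum_{\bm\beta}a_{\bm\alpha+\bm\beta}\zeta_{\bm\beta}$ and its analogue with $\zeta'_{\bm\beta}$, and passes on the other stored values. By \eqref{terms}, it has $O(km/\log m)$ weights. These linear operations are exact, so the results are within $\epsilon$ of $G_{\bm\alpha},G'_{\bm\alpha}\in[-1,1]$.

\item \textbf{The last $L_1$ layers} approximate the $O(m^{0.7})$ products in \eqref{bilinear}, using Lemma~\ref{lem:elem} and $xy=\frac14((x+y)^2-(x-y)^2)$ for $|x|,|y|\leq2$. Together with the output layer, they have $O(m^{0.99})$ weights.
\end{itemize}
Each product is computed with error $O(\epsilon)$. Since $\sum_{\bm\alpha}w_{\bm\alpha}\leq mR$, the output is within $O(\epsilon)$ of $\widetilde f$. The network has $2L_1+2$ hidden layers and $O(km/\log m)$ weights, all of size $m^{O(1)}$. Together with \eqref{rounded} and Step 2, this proves the claim. \qed

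\subsection{Proof of Theorem \ref{thm:approx}}

We first show how to join approximations of the local boundaries. Shifted copies of a network are also used in \cite{LSYZ} to remove an exceptional region.

\begin{lem}\label{lem:glue}
Let $\Omega\in\mathcal R_{\mathscr C}(d,M)$ and $0<\epsilon\leq1/(8M)$. Suppose that each $b_j$ in \eqref{cover} is uniformly within $\epsilon$ of an element of $\NN(k,\ell,W,B)$, where $\ell,W,B\geq1$. Then there is a NN $\Phi$ with values in $[0,1]$ that equals $\one_\Omega$ on $[0,1]^d\setminus B^*_\delta$, where $\delta:=11M\sqrt d\,\epsilon$. It has $\ell+2$ hidden layers and $O(M^2(W+d+\ell))$ weights, bounded by $(dWB/\epsilon)^{O(\ell)}$.
\end{lem}

\begin{proof}
Write $\Omega^c:=[0,1]^d\setminus\Omega$. Every neighborhood of a point of $Q_j$ meets $Q_j$ in a set of positive measure. Since $s_j$ is continuous and $\Omega$ is closed, \eqref{cover} implies, for every $\bm x\in Q_j$,
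\begin{equation}\label{sides}
s_j(\bm x)>0\ \Longrightarrow\ \bm x\in\Omega,\qquad\qquad s_j(\bm x)<0\ \Longrightarrow\ \bm x\in\overline{\Omega^c}.
\end{equation}
Obtain $Q_j'$ by shortening $Q_j$ by $2\epsilon$ at both ends in direction $i_j$. Obtain $\widetilde s_j$ by replacing $b_j$ in $s_j$ with its approximation. Then $|\widetilde s_j|\leq2$ on the cube, and $\widetilde s_j$ is $2(WB)^{\ell+1}$-Lipschitz for the $\ell^1$-norm. Let $\dist_1$ denote the $\ell^1$-distance, put $\Lambda:=2(WB)^{\ell+1}/\epsilon^2$, and define
\[
g_j(\bm x):=\varrho\big(\widetilde s_j(\bm x)/\epsilon-\Lambda\dist_1(\bm x,Q_j')\big).
\]
If $Q_j'$ is empty, put $g_j:=0$. Consider the at most $2M$ hyperplanes that contain a face of some $Q_j$ orthogonal to direction $i_j$. Call a point \emph{good} if its distance from each of them is at least $2\epsilon$. We make two observations about a point $\bm x\in[0,1]^d$.

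\begin{enumerate}[label=(\Alph*)]
\item\label{obsA} \emph{If $g_j(\bm x)>0$, then $\dist(\bm x,\Omega)\leq3\epsilon$.} Let $\bm x'\in Q_j'$ be $\ell^1$-closest to $\bm x$. Then $\Lambda\norm{\bm x-\bm x'}_1<2/\epsilon$, so $\norm{\bm x-\bm x'}_1<\epsilon$. Moreover,
\[
\widetilde s_j(\bm x')\geq\widetilde s_j(\bm x)-\epsilon\Lambda\norm{\bm x-\bm x'}_1>0,
\]
so $s_j(\bm x')>-\epsilon$. Moving $\bm x'$ by $2\epsilon$ along the $i_j$-th axis, in the direction in which $s_j$ increases, gives a point of $Q_j$ with $s_j>0$. By \eqref{sides}, this point lies in $\Omega$.

\item\label{obsB} \emph{If $\bm x$ is good and $\dist(\bm x,\Omega^c)>2\epsilon$, then $g_j(\bm x)\geq1$ for some $j$.} The point $\bm x$ lies in $\Omega$, hence in some $Q_j$, and hence in $Q_j'$. If $s_j(\bm x)<2\epsilon$, then a move by $2\epsilon$ along the $i_j$-th axis would give a point of $Q_j$ with $s_j<0$. By \eqref{sides}, this contradicts $\dist(\bm x,\Omega^c)>2\epsilon$. Therefore $\widetilde s_j(\bm x)\geq\epsilon$.
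\end{enumerate}

For $t\in\{0,\dots,2M\}$, let $\tau_t(\bm x):=(1-8M\epsilon)\bm x+4t\epsilon\,(1,\dots,1)$. These $2M+1$ points lie in the cube, within distance $8M\sqrt d\,\epsilon$ of $\bm x$. Each of the hyperplanes is at distance less than $2\epsilon$ from at most one of them, so at least one of them is good. Define
\[
\Phi(\bm x):=1-\varrho\Big(1-\sum_{j=1}^M\sum_{t=0}^{2M}g_j(\tau_t(\bm x))\Big)\in[0,1].
\]
Let $\bm x\notin B^*_\delta$. The part of the cube within distance $\delta$ of $\bm x$ is convex and misses $\partial\Omega$, so it lies entirely in $\Omega$ or entirely in $\Omega^c$. If $\bm x\notin\Omega$, then every $\tau_t(\bm x)$ has distance greater than $3\epsilon$ from $\Omega$, and \ref{obsA} gives $\Phi(\bm x)=0$. If $\bm x\in\Omega$, then \ref{obsB} applies to a good $\tau_t(\bm x)$ and gives $\Phi(\bm x)=1$.

Finally, the $\ell^1$-distance to a rectangle $\prod_i[u_i,u_i']$ is $\sum_i(\varrho(u_i-x_i)+\varrho(x_i-u_i'))$. Hence each $g_j\circ\tau_t$ is a single neuron in layer $\ell+1$, computed with $O(W+d+\ell)$ weights of the stated size. One more hidden layer produces $\Phi$.
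\end{proof}

We now prove the theorem. In case (a), Theorem \ref{thm:barron} provides approximations of the $b_j$ with $\ell=L-2$ and $W\lesssim k^2N$, where $\epsilon$ is an absolute multiple of $C_1k^{5/2}(N\log N)^{-1/2-1/k}$. In case (b), the definition of $\mathcal{BA}_{C_1}$ provides them with $\ell=1$, $W\lesssim dN$ and $\epsilon=C_1\sqrt{k/N}$. In both cases, $B$ and $1/\epsilon$ are at most $(C_1dN)^{O(1)}$, and $11M\sqrt d\,\epsilon\leq\delta_N$ if $\kappa$ is large enough.

If $\epsilon\leq1/(8M)$, Lemma \ref{lem:glue} gives the result. Otherwise $\delta_N>\sqrt d$. Then either $B^*_{\delta_N}$ is the whole cube or $\partial\Omega=\emptyset$, and a constant network suffices. \qed

\subsection{Proof of Theorem \ref{thm:learn}}

\textbf{The parameters.} Write $X:=X_n\geq1$ and $A:=\kappa C_1Md^3$. In case (a), we have $3\leq N_n\leq4X/\log(eX)$. The inequality $\log y\leq\sqrt y$ gives $N_n\geq\sqrt{eX}$, and hence $N_n\log N_n\geq X$. Moreover, $\log(eX)\geq\frac p{\gamma+p}\log n$ and $p\geq2/3$. It follows that
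\begin{equation}\label{par1}
\delta_{N_n}\leq AX^{-1/p}\qquad\text{and}\qquad\frac{N_n\log n}n\lesssim(1+\gamma)\frac X{n_*}.
\end{equation}
In case (b), \eqref{par1} is immediate. The definition of $X$ and the bound $\gamma p/(\gamma+p)\leq2$ give
\begin{equation}\label{par2}
C_2\big(AX^{-1/p}\big)^\gamma=\frac X{n_*}\leq C_2A^2\,n_*^{-\frac\gamma{\gamma+p}}.
\end{equation}
If $C_1>n$ or $\kappa M^2d^2N_n>n$, then the right-hand side of \eqref{learnbound} is $\gtrsim1$, in the second case by \eqref{par1} and \eqref{par2}, and there is nothing to prove. So we may assume $W_n=\kappa M^2d^2N_n$, $d\leq n$ and $C_1MdN_n\leq n^2$. Theorem \ref{thm:approx} and \eqref{risks} then provide $\Phi\in\mathcal F_{W_n}$ with $\E_\phi(\Phi)\leq2X/n_*$.

\medskip
\noindent\textbf{Concentration.} A random variable $Y$ with values in $[0,1]$ satisfies $\mathbb Ee^{-Y}\leq e^{-\mathbb EY/2}$ and $\mathbb Ee^Y\leq e^{2\mathbb EY}$. Apply this to $|f(\bm x_i)-y_i|$ for a fixed $f$ with values in $[0,1]$. By Markov's inequality, each of the bounds
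\begin{equation}\label{chernoff}
\E_\phi(f)\leq2\Eh(f)+\frac{4u}n,\qquad\qquad\Eh(f)\leq2\E_\phi(f)+\frac{2u}n
\end{equation}
fails with probability at most $e^{-u}$.

For $1\leq W\leq n$, let $\mathcal G_W\subset\mathcal F_W$ be the net of Lemma \ref{lem:cover}, so that $\log|\mathcal G_W|\lesssim W\log n$. Apply the first bound in \eqref{chernoff} to every element of $\mathcal G_W$, with $u=t+W+\log|\mathcal G_W|$. The total failure probability is at most $e^{-t}\sum_{W\geq1}e^{-W}\leq e^{-t}$. Passing from $\mathcal G_W$ to $\mathcal F_W$ changes each risk by at most $2/n$. Hence, for a suitable absolute $\kappa'$, with probability at least $1-e^{-t}$,
\[
\E_\phi(f)\leq2\Big(\Eh(f)+\kappa'\frac{W\log n}n\Big)+\frac{4t}n\qquad\text{for all }W\leq n\text{ and }f\in\mathcal F_W.
\]
The bracket at $(\widehat W,\widehat f)$ is at most its value at $(W_n,\Phi)$. Apply the second bound in \eqref{chernoff} to $\Phi$ with $u=t$. With probability at least $1-2e^{-t}$, we obtain
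\[
\E_\phi(\widehat f)\leq4\E_\phi(\Phi)+2\kappa'\frac{W_n\log n}n+\frac{8t}n\lesssim(1+\gamma)M^2d^2\frac X{n_*}+\frac tn.
\]
Now \eqref{par2} and \eqref{risks} give \eqref{learnbound}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Below, $c_k$ denotes positive constants that depend only on $k$.

\medskip
\noindent\textbf{The boundaries.} Fix a smooth $\varphi:\mathbb R^k\to[0,1]$ that is supported in $(0,1)^k$ and equals $1$ on $[1/4,3/4]^k$. For $q\in\mathbb N$, put
\[
\mathcal J:=\{0,\dots,q-1\}^k,\qquad m:=q^k,\qquad\epsilon:=c_0m^{-1/p},
\]
where $c_0\in(0,1/8]$ will be chosen small depending only on $k$. In both cases $k/p\geq1$, so $\epsilon\leq1/(8q)$. For $\bm\sigma\in\{\pm1\}^{\mathcal J}$, define
\[
G_{\bm\sigma}:=\sum_{\bm j\in\mathcal J}\sigma_{\bm j}\varphi(\cdot-\bm j),\qquad b_{\bm\sigma}(\bm z):=\tfrac12+\epsilon G_{\bm\sigma}(q\bm z),\qquad\Omega_{\bm\sigma}:=\{\bm x\in[0,1]^d:b_{\bm\sigma}(\bm x^{(d)})\leq x_d\}.
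\]
We check that $b_{\bm\sigma}\in\mathscr C$. Cutting the cube into $M$ slabs then shows that $\Omega_{\bm\sigma}\in\mathcal R_{\mathscr C}(d,M)$.

In case (a), the Cauchy--Schwarz inequality, Plancherel's theorem and the disjointness of the supports give
\[
\int\norm{\bm\xi}_1|\widehat{G_{\bm\sigma}}(\bm\xi)|\,d\bm\xi\leq c_k\norm{G_{\bm\sigma}}_{H^{k+2}}\leq c_kq^{k/2}.
\]
Since $G_{\bm\sigma}(\bm0)=0$, Fourier inversion represents $b_{\bm\sigma}$ with $c=1/2$ and a Fourier moment of at most $c_k\epsilon q^{1+k/2}=c_kc_0$. This is at most $1$ for small $c_0$.

In case (b), we use \cite[Corollary 2.4(3)]{YZ}, which states the following. Let $0<a<(k+3)/2$, and let a function on the Euclidean unit ball of $\mathbb R^k$ have H\"older norm of order $a$ at most $1$. Then, for every $N$, it is uniformly within $c_{k,a}N^{-a/k}$ of a sum
\[
\sum_{i=1}^Na_i\varrho(\inner{\bm w_i,\bm z}+t_i),\qquad\norm{(\bm w_i,t_i)}_2=1,\qquad\sum_i|a_i|\leq N^{\frac{k+3-2a}{2k}}.
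\]
We take $a=k/2$, so that $\sum_i|a_i|\leq N$ because $k\geq2$. The H\"older norm of order $k/2$ of $\epsilon G_{\bm\sigma}(q\,\cdot)$ is at most $c_kc_0$. Map the cube into the ball by $\bm z\mapsto\bm z/\sqrt k$. For small $c_0$, we obtain an approximation of $b_{\bm\sigma}-1/2$ with error at most $(3N)^{-1/2}$. Splitting the $i$-th neuron into $\lceil|a_i|\rceil$ equal parts gives at most $2N$ neurons, with all weights bounded by $1$. For a budget of $N'\geq2$ neurons we take $N=\lfloor N'/2\rfloor\geq N'/3$, and for $N'=1$ we approximate $b_{\bm\sigma}$ by $1/2$. Thus $b_{\bm\sigma}\in\mathcal{BA}_{C_1}$.

\medskip
\noindent\textbf{The measure.} Define the congruent boxes
\[
E_{\bm j}:=\frac{\bm j+[3/8,5/8]^k}q\times\Big[\frac{1-\epsilon}2,\frac{1+\epsilon}2\Big],\qquad\bm j\in\mathcal J.
\]
Let $w:=\epsilon^\gamma=c_0^\gamma m^{-\gamma/p}$. Let $\mu$ spread the mass $w/m$ uniformly over each $E_{\bm j}$, and the mass $1-w$ uniformly over $E_*:=[0,1]^k\times[7/8,1]$. This measure does not depend on $\bm\sigma$. The label is $(1-\sigma_{\bm j})/2$ on $E_{\bm j}$, and $1$ on $E_*$.

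The boundary $\partial\Omega_{\bm\sigma}$ is the graph of $b_{\bm\sigma}$. Its distance from $E_{\bm j}$ is at least $\min\{\epsilon/2,1/(8q)\}=\epsilon/2$, and its distance from $E_*$ is at least $1/4$. So $\mu(B^*_r)$ vanishes for $r<\epsilon/2$ and is at most $w$ for $r<1/4$. Hence $\mu(B^*_r)\leq(4r)^\gamma$ for all $r>0$, and $(\Omega_{\bm\sigma},\mu)\in\mathcal P$.

By Fubini's theorem, a tube as in \eqref{tube} of width $r\leq1$ has measure at most $8r$ if $i<d$. If $i=d$, its measure is at most $\epsilon^\gamma\min\{1,2r/\epsilon\}+16r\leq18r^{\min\{1,\gamma\}}$. So $\mu$ is tube compatible with the stated parameters.

\medskip
\noindent\textbf{Proof of \eqref{low1}.} Take a network in $\NN(d,L',W,\infty)$. Delete the neurons that do not feed the output, and absorb those that are not reached from the input into the biases. The remaining graph has at most $W$ hidden neurons and $W$ edges, and there are at most $(W+d+2)^{2W}$ such graphs. By \cite{BHLM}, thresholded ReLU networks on a fixed graph with $W'\geq2$ parameters and $\ell$ layers have VC-dimension $O(\ell W'\log W')$.

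Put $V:=\lceil c_kL'W\log W\rceil$ with $c_k$ large enough, and let $q$ be the smallest integer with $m=q^k\geq100V$. By Sauer's lemma, the classifiers $\one_{\Phi\geq1/2}$ with $\Phi\in\NN(d,L',W,\infty)$ produce at most
\begin{equation}\label{patterns}
e^V(em/V)^V\leq e^{m/15}
\end{equation}
label patterns on any $m$ points.

Suppose that every $\Omega_{\bm\sigma}$ admits a network $\Phi_{\bm\sigma}$ in this class with $\E(\Phi_{\bm\sigma})\leq w/8$. Choose one uniform random point in each $E_{\bm j}$. On average over these points and over $\bm\sigma$, the network $\Phi_{\bm\sigma}$ mislabels at most $m/8$ of them. Hence there is a choice of points for which at least half of the $\Phi_{\bm\sigma}$ make at most $m/4$ mistakes. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ vectors. So at least $e^{m/8}/2$ patterns occur, which contradicts \eqref{patterns} since $m\geq100$. The left-hand side of \eqref{low1} is therefore at least $w/8$. Since $m\leq2^k\cdot100V$, this proves \eqref{low1}.

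\medskip
\noindent\textbf{Proof of \eqref{low2}.} Let $q$ be the smallest integer with $m=q^k\geq(2n)^{p/(\gamma+p)}$. Then $nw/m\leq1/2$. Draw $\bm\sigma$ uniformly at random. If no sample point falls into $E_{\bm j}$, then the label on $E_{\bm j}$ is uniform on $\{0,1\}$ conditionally on the sample. The average risk of any estimator is therefore at least
\[
\frac w2\Big(1-\frac wm\Big)^n\geq\frac w4=\frac{c_0^\gamma}4\,m^{-\gamma/p}.
\]
Since $m\leq2^k(2n)^{p/(\gamma+p)}$, this proves \eqref{low2}. \qed

\end{document}
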